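\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\CN}{\mathbf{C}}
\newcommand{\RN}{\mathbf{R}}
\newcommand{\IN}{\mathbf{I}}
\newcommand{\half}{\tfrac12}
\newcommand{\Full}{{\Phi_{\max}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\core}{\mathrm{core}}
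\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\begin{document}
\sloppy

\title{Minimizing Fuzzy Interpretations in Fuzzy Description Logics\\ under the Zadeh Semantics Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fuzzy description logics (FDLs) with a residual implication and the Baaz projection operator, a finite fuzzy interpretation can be minimized in nearly linear time. We show that the opposite extreme holds under the Zadeh semantics, the original semantics of FDLs. For every $0<\varepsilon<1/2$, it is NP-hard to tell whether an interpretation with $n$ individuals has an equivalent one with at most $n^{\varepsilon}$ individuals or none with fewer than $n^{1-\varepsilon}$. This holds for TBoxes as well as ABoxes, over a fixed signature, and with or without the Baaz operator, regular role constructors, inverse roles, nominals and the universal role. The number of truth values in the input is not bounded here. For concept assertions in fuzzy $\mathcal{ALC}$ over a fixed finite scale closed under negation, minimization takes polynomial time for at most three truth values. For four or more it is NP-complete and NP-hard to approximate within any constant factor. For concept assertions in the logics without the Baaz operator, we also give a polynomial-time substitute for minimization. It replaces the input by a list of three-valued interpretations, none larger than a minimal equivalent interpretation, whose total size is polynomial in the minimum.

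\medskip
\noindent{\em Keywords:} fuzzy description logic, Zadeh semantics, minimization, inapproximability.
\end{abstract}

%=====================================================================
\section{Introduction}

Two worlds of a finite Kripke model satisfy the same modal formulas exactly when they are bisimilar, which means that they agree on all propositions and can imitate each other's steps forever. This gives a recipe for making a model as small as possible: discard the worlds that cannot be reached and keep one world from each bisimilarity class. The recipe is optimal because every reachable class must be represented in every equivalent model, and no world can represent two classes.

Description logics are notational relatives of modal logics, designed for describing individuals by concepts and linking them by roles. Their models are called interpretations. General knowledge is stated by the axioms of a TBox, and facts about named individuals by the assertions of an ABox. To minimize an interpretation is to find one with the fewest individuals that validates the same axioms or the same assertions.

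In fuzzy description logics (FDLs), concepts and roles hold to a degree. Four families of operators on degrees are in common use. The G\"odel, {\L}ukasiewicz and product families take the residuum of a t-norm as implication. The Zadeh family uses $\min$, $\max$, the negation $1-p$ and the implication $\max\{1-p,q\}$. It is the family of Straccia's fuzzy $\mathcal{ALC}$~\cite{Straccia01}.

This work is about minimization under the Zadeh semantics. We ask three questions.
\begin{enumerate}
\item Can a minimal equivalent interpretation be computed, or at least approximated, efficiently?
\item How does the answer depend on the constructors of the logic and on the number of truth values?
\item If minimization is intractable, can the saving in size be obtained in another way?
\end{enumerate}

\subsection{Related Work}

Minimization by bisimulation quotients was studied for classical description logics in~\cite{DN15} and for G\"odel FDLs with involutive negation in~\cite{FSS20}. Our starting point is the work~\cite{Nguyen23} of Nguyen. It treats FDLs with the Baaz projection operator over an abstract class of algebras that includes all linear complete residuated lattices. It shows, under mild conditions, that the quotient by the largest crisp auto-bisimulation is minimal. The quotient is computed in time $O((m\log l+n)\log n)$ for $n$ individuals, $m$ nonzero role instances and $l$ role degrees.

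Nguyen later removed the Baaz operator. For the G\"odel semantics he obtained the same time bound~\cite{Nguyen25}. For linear complete residuated lattices with a right-continuous multiplication, he proved that the quotient by the greatest fuzzy auto-bisimulation is minimal for global assertions~\cite{Nguyen26}. Under a further strictness condition, satisfied by the {\L}ukasiewicz and product structures, that work also minimizes for local assertions in time $O(mn)$ once the bisimulation is known.

Indistinguishability under the Zadeh semantics was characterized in~\cite{Nguyen19} by simulations between cuts. Splitting a fuzzy interpretation into cuts is a standard technique~\cite{Straccia04}. In the three-valued case the relevant simulation is the refinement of modal transition systems~\cite{LT88}, whose logical characterization is well known~\cite{BG99,HJS01}. Our minimization of three-valued interpretations adapts the deletion of dominated successors used by Bustan and Grumberg~\cite{BG03}.

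Strong inapproximability results are known for minimizing nondeterministic automata~\cite{GS07}, where testing equivalence is already intractable, and for finding a smallest deterministic automaton consistent with a sample~\cite{PW93}. Our main reduction starts from Label Cover~\cite{ALMSS98,Raz98}. It borrows cycles of coprime lengths from the theory of unary automata~\cite{SM73}, and a product set system of the kind used for Set Cover~\cite{LY94,Feige98}.

\subsection{Motivation}

None of the above minimization results covers the Zadeh semantics. The Zadeh operators satisfy all but one of the axioms assumed in~\cite{Nguyen23}, the exception being
\begin{equation}\label{eq:axiom}
(p\Rightarrow q)=1 \quad\text{iff}\quad p\le q.
\end{equation}
The bisimulation quotient is still equivalent to the input, and in fuzzy $\mathcal{ALC}$ equivalence can still be tested in polynomial time. In view of~\cite{Nguyen25,Nguyen26}, one might therefore expect that a more careful choice of representatives gives a minimal interpretation here too.

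The obstacle is that, without~\eqref{eq:axiom}, a concept sees the degrees through one threshold at a time. A single individual can thus stand for one individual of the input at one threshold and for another at the next. We show that choosing such combinations well is intractable.

\subsection{Our Contributions}

We consider the syntax of~\cite{Nguyen23}, with the Baaz operator $\triangle$ made optional. The logic $\mL_\Phi$ is fuzzy $\mathcal{ALC}$ with truth constants and a set $\Phi\subseteq\{\triangle,\circ,\sqcup_r,*,?,I,U,O\}$ of further features. Here $I$, $U$ and $O$ stand for inverse roles, the universal role and nominals. Let $n$ be the number of individuals of the input and $\opt$ that of a minimal equivalent interpretation.
\begin{enumerate}
\item For every $0<\varepsilon<1/2$, it is NP-hard to distinguish $\opt\le n^\varepsilon$ from $\opt\ge n^{1-\varepsilon}$ (Theorem~\ref{thm:main}). One reduction proves this for all $\Phi$, and for TBoxes and ABoxes alike. It uses one crisp role, two concept names, one individual name and an unbounded number of rational truth values. So, unless $\mathrm{P}=\mathrm{NP}$, returning the input unchanged achieves essentially the best approximation ratio possible in polynomial time.

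\item Suppose that $\triangle,I\notin\Phi$, that concept assertions are to be preserved, and that the input uses a fixed finite scale of rational truth values closed under negation. Minimization takes polynomial time if the scale has at most three values. Otherwise it is NP-complete, and NP-hard to approximate within any constant factor (Corollary~\ref{cor:dichotomy}).

\item If $\triangle\notin\Phi$, one can compute in polynomial time a list of three-valued interpretations that determines all concept assertions of the input. Each has at most $\opt$ individuals, and for a fixed signature the length $k$ of the list is $O(\opt^2)$ (Theorem~\ref{thm:slices}). If also $U,O\notin\Phi$, the list can be merged into one equivalent interpretation with at most $k\cdot\opt^k$ individuals (Theorem~\ref{thm:merge}).
\end{enumerate}
Thus, for fuzzy $\mathcal{ALC}$, a \emph{representation} of size polynomial in $\opt$ can be found efficiently, whereas an \emph{interpretation} of such a size cannot, unless $\mathrm{P}=\mathrm{NP}$.

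\subsection{The Structure of This Work}

Section~\ref{sec:prel} introduces the logics and the known tools that we need. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} presents the algorithm and the classification of finite scales. Section~\ref{sec:conc} contains concluding remarks.

%=====================================================================
\section{Preliminaries}\label{sec:prel}

The statements of this section are variants of known facts~\cite{BG99,HJS01,Nguyen19,Straccia04}. We prove them in the form in which they are used.

\subsection{The Zadeh Algebra of Fuzzy Truth Values}

The truth values are the numbers in $[0,1]$. The operators are $\min$, $\max$, the negation $1-p$, the implication $(p\Rightarrow q)=\max\{1-p,q\}$ and the Baaz projection $\triangle$, where $\triangle 1=1$ and $\triangle p=0$ for $p<1$.

A \emph{rescaling} is a non-decreasing map $g:[0,1]\to[0,1]$ with $g(1)=1$ and $g(1-p)=1-g(p)$. It commutes with $\min$, $\max$, negation and implication. It also commutes with $\triangle$ if $g(p)<1$ for all $p<1$. A \emph{level} is a number $t\in(\half,1]$. Each level gives two rescalings:
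\[
h_t(p)=\begin{cases}1&\text{if }p\ge t,\\ 0&\text{if }p\le 1-t,\\ \half&\text{otherwise,}\end{cases}
\qquad\qquad
g_t(p)=\begin{cases}p&\text{if }p\in\{0,1\},\\ \tfrac14+\half h_t(p)&\text{otherwise.}\end{cases}
\]
The map $g_t$ commutes with $\triangle$. Any two values $p<q$ are separated by both $h_t$ and $g_t$ for some level $t$: take $t=q$ if $q>\half$, and $t=1-p$ otherwise.

\subsection{Fuzzy Description Logics}

A signature consists of finite sets $\CN$, $\RN$ and $\IN\ne\emptyset$ of concept, role and individual names. Let $\Phi\subseteq\Full=\{\triangle,\circ,\sqcup_r,*,?,I,U,O\}$. The concepts and roles of $\mL_\Phi$ are given by
\begin{align*}
C,D &::= p\mid A\mid \lnot C\mid C\sqcap D\mid C\sqcup D\mid C\to D\mid \exists R.C\mid\forall R.C\mid \triangle C\mid\{a\},\\
R,S &::= r\mid R\circ S\mid R\sqcup S\mid R^*\mid C?\mid R^-\mid U,
\end{align*}
where $p\in[0,1]$, $A\in\CN$, $r\in\RN$ and $a\in\IN$. The concepts $\triangle C$ and $\{a\}$ require $\triangle\in\Phi$ and $O\in\Phi$, respectively. The six role constructors require, in order, $\circ$, $\sqcup_r$, $*$, $?$, $I$ and $U$ to be in $\Phi$. Thus $\mL_\emptyset$ is fuzzy $\mathcal{ALC}$ with truth constants.

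A \emph{(fuzzy) interpretation} $\mI$ has a non-empty domain $\Delta^\mI$, elements $a^\mI\in\Delta^\mI$ and functions $A^\mI:\Delta^\mI\to[0,1]$ and $r^\mI:\Delta^\mI\times\Delta^\mI\to[0,1]$. All interpretations in this work are finite, and $|\mI|$ denotes $|\Delta^\mI|$. Inputs of algorithms have rational values written in binary.

The connectives $\lnot,\sqcap,\sqcup,\to,\triangle$ act pointwise by the Zadeh operators. The concept $p$ is constant, and $\{a\}$ is $1$ at $a^\mI$ and $0$ elsewhere. Furthermore,
\begin{align*}
(\exists R.C)^\mI(x)&=\max_y\min\{R^\mI(x,y),C^\mI(y)\}, & (\forall R.C)^\mI(x)&=\min_y\,(R^\mI(x,y)\Rightarrow C^\mI(y)),\\
(R\circ S)^\mI(x,y)&=\max_z\min\{R^\mI(x,z),S^\mI(z,y)\}, & (R\sqcup S)^\mI(x,y)&=\max\{R^\mI(x,y),S^\mI(x,y)\},\\
(R^-)^\mI(x,y)&=R^\mI(y,x), & U^\mI(x,y)&=1.
\end{align*}
The value $(C?)^\mI(x,y)$ is $C^\mI(x)$ for $x=y$ and $0$ otherwise. The role $R^*$ is the pointwise maximum of the identity relation and all powers of $R$.

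A \emph{concept assertion} $C(a)\bowtie p$, with ${\bowtie}\in\{\ge,>,\le,<\}$, is validated by $\mI$ if $C^\mI(a^\mI)\bowtie p$. The other \emph{assertions} are $R(a,b)\bowtie p$, $a\doteq b$ and $a\not\doteq b$, with the evident meaning. A \emph{TBox axiom} $(C\sqsubseteq D)\rhd p$, with ${\rhd}\in\{\ge,>\}$, is validated if $(C\to D)^\mI(x)\rhd p$ for all $x$. Hence $\mI$ and $\mJ$ validate the same TBox axioms iff $\min_x C^\mI(x)=\min_y C^\mJ(y)$ for all concepts $C$. By negation, one may replace $\min$ with $\max$ here.

We write $\mI\equiv_\Phi\mJ$ if $\mI$ and $\mJ$ validate the same concept assertions of $\mL_\Phi$, that is, if $C^\mI(a^\mI)=C^\mJ(a^\mJ)$ for all $C$ and $a$. We put $\opt_\Phi(\mI)=\min\{|\mJ| : \mJ\equiv_\Phi\mI\}$.

The \emph{atoms} are the concept names and, if $O\in\Phi$, the nominals $\{a\}$. The \emph{basic roles} are the role names, their inverses if $I\in\Phi$, and $U$ if $U\in\Phi$. On interpretations with at most $n$ individuals, all other roles can be eliminated. To do so, move inverses inwards, replace $\forall R$ with $\lnot\exists R.\lnot$, and use the identities
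\begin{align*}
\exists(R\circ S).C&=\exists R.\exists S.C, & \exists(R\sqcup S).C&=\exists R.C\sqcup\exists S.C,\\
\exists(D?).C&=D\sqcap C, & \exists R^*.C&=\textstyle\bigsqcup_{0\le i<n}(\exists R.)^iC.
\end{align*}
An induction on concepts therefore needs to treat only constants, atoms, pointwise connectives and $\exists R$ for basic $R$.

For a rescaling $g$, let $g\mI$ result from applying $g$ to the values of all concept and role names in $\mI$. Let $gC$ result from applying $g$ to the constants in $C$. Since $g$ fixes $0$ and $1$ and commutes with the operators, such an induction gives the following lemma.

\begin{lemma}\label{lem:rescale}
Let $g$ be a rescaling, commuting with $\triangle$ if $\triangle\in\Phi$. Then $g(C^\mI(x))=(gC)^{g\mI}(x)$ for all concepts $C$ of $\mL_\Phi$ and all $x\in\Delta^\mI$.
\end{lemma}

An interpretation or a concept is \emph{three-valued} if it uses only the values $0$, $\half$ and $1$. The three-valued interpretation $\mI_t=h_t\mI$ is the \emph{slice} of $\mI$ at level $t$. The \emph{breakpoints} of $\mI$ are $1$ and the numbers $\max\{p,1-p\}$, where $p\ne\half$ is a value of a concept or role name in $\mI$. If they are $1=\lambda_1>\dots>\lambda_l$ and $\lambda_{l+1}=\half$, then
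\begin{equation}\label{eq:break}
\mI_t=\mI_{\lambda_i}\quad\text{whenever }\lambda_{i+1}<t\le\lambda_i.
\end{equation}

\subsection{Crisp Bisimulations and Refinements}

A relation $Z\subseteq\Delta^\mI\times\Delta^\mJ$ is a \emph{crisp $\Phi$-bisimulation} if the following hold for all $\tuple{x,y}\in Z$ and all basic roles $R$:
\begin{itemize}
\item $x$ and $y$ give the same value to each atom;
\item if $R^\mI(x,x')>0$, then $R^\mJ(y,y')\ge R^\mI(x,x')$ for some $y'$ with $\tuple{x',y'}\in Z$;
\item if $R^\mJ(y,y')>0$, then $R^\mI(x,x')\ge R^\mJ(y,y')$ for some $x'$ with $\tuple{x',y'}\in Z$.
\end{itemize}
For $R=U$ the conditions say that every individual on either side has a partner in $Z$.

\begin{lemma}\label{lem:bisim}
If $Z$ is a crisp $\Phi$-bisimulation and $\tuple{x,y}\in Z$, then $C^\mI(x)=C^\mJ(y)$ for all concepts $C$ of $\mL_\Phi$.
\end{lemma}

\begin{proof}
Use induction on $C$. For $\exists R.D$, each positive term in the maximum on one side is bounded by a term on the other side. The other cases are immediate.
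\end{proof}

In the rest of this section, $\triangle\notin\Phi$. Let $\mM$ and $\mN$ be three-valued. A relation $Z\subseteq\Delta^\mM\times\Delta^\mN$ is a \emph{refinement} if, for all $\tuple{x,y}\in Z$, all atoms $A$ and all basic roles $R$:
\begin{itemize}
\item[(R1)] if $A^\mM(x)\in\{0,1\}$, then $A^\mN(y)=A^\mM(x)$;
\item[(R2)] if $R^\mM(x,x')=1$, then $R^\mN(y,y')=1$ for some $y'$ with $\tuple{x',y'}\in Z$;
\item[(R3)] if $R^\mN(y,y')>0$, then $R^\mM(x,x')>0$ for some $x'$ with $\tuple{x',y'}\in Z$.
\end{itemize}
The largest refinement is denoted by $\preceq$. It is computed in polynomial time by deleting violating pairs from $\Delta^\mM\times\Delta^\mN$ until none is left. We write $x\simeq y$ if $x\preceq y$ and $y\preceq x$. For individuals of arbitrary interpretations, $\preceq_t$ and $\simeq_t$ denote these relations between the slices at level $t$.

\begin{lemma}\label{lem:refine}
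We have $x\preceq y$ iff every three-valued concept of $\mL_\Phi$ with value $1$ at $x$ has value $1$ at $y$. Hence $\preceq$ is transitive, and $x\simeq y$ iff $x$ and $y$ agree on all three-valued concepts.
\end{lemma}

\begin{proof}
For $x\preceq y$, induction shows that $C^\mM(x)\in\{0,1\}$ implies $C^\mN(y)=C^\mM(x)$. In the case of $\exists R.D$, use (R2) for the value $1$ and (R3) for the value $0$.

Conversely, let $Z$ be the relation defined by the condition on concepts. The concepts $A$ and $\lnot A$ give (R1). Suppose (R2) fails for $x'$. For each $y'$ with $R^\mN(y,y')=1$, choose $C_{y'}$ with value $1$ at $x'$ but not at $y'$. Then $\exists R.\bigsqcap_{y'}C_{y'}$ has value $1$ at $x$ but not at $y$, a contradiction. Suppose (R3) fails for $y'$. For each $x'$ with $R^\mM(x,x')>0$, choose $C_{x'}$ with value $1$ at $x'$ but not at $y'$. Then $\forall R.\bigsqcup_{x'}C_{x'}$ gives the same contradiction.
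\end{proof}

\begin{proposition}\label{prop:equiv}
For $\triangle\notin\Phi$, the following are equivalent:
(i)~$\mI\equiv_\Phi\mJ$;
(ii)~$a^\mI\simeq_t a^\mJ$ for all $a\in\IN$ and all levels $t$;
(iii)~$\mI_t\equiv_\Phi\mJ_t$ for all levels $t$.
They can be tested in polynomial time.
\end{proposition}

\begin{proof}
Each $h_tC$ is three-valued, and $h_tC=C$ if $C$ is three-valued. So, by Lemmas~\ref{lem:rescale} and~\ref{lem:refine}, (ii) says that $h_t(C^\mI(a^\mI))=h_t(C^\mJ(a^\mJ))$ for all $C$, $a$ and $t$. This is (i), as the maps $h_t$ separate values. A three-valued interpretation equals all its slices, so applying this equivalence to $\mI_t$ and $\mJ_t$ shows that (iii) is equivalent to (ii). By~\eqref{eq:break}, it suffices to test (ii) at the breakpoints of $\mI$ and $\mJ$.
\end{proof}

\begin{example}
Let $\CN=\{A_1,A_2,A_3\}$, $\RN=\{r\}$ and $\IN=\{a\}$. Let $\mI$ consist of a root $a^\mI$, at which all concept names are $0$, with edges of degree $1$ to three leaves. The values of $\tuple{A_1,A_2,A_3}$ at the leaves are
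\[ \tuple{0.7,\,0.7,\,0.8},\qquad \tuple{0.6,\,0.8,\,0.8},\qquad \tuple{0.6,\,0.7,\,0.9}. \]
No two leaves are bisimilar, and deleting the $i$th leaf changes $\exists r.A_i$ at the root. Let $\mJ$ have instead the two leaves $\tuple{0.6,0.7,0.8}$ and $\tuple{0.7,0.8,0.9}$. At every level, the two sets of leaves give the same set of three-valued triples. Hence $\mI\equiv_\Phi\mJ$, although neither leaf of $\mJ$ is equivalent to an individual of $\mI$.
\end{example}

%=====================================================================
\section{Minimizing Finite Fuzzy Interpretations: Lower Bounds}\label{sec:lower}

In this section, $\CN=\{A,B\}$, $\RN=\{r\}$ and $\IN=\{a\}$. Refinements are taken with respect to $\Phi=\emptyset$. The inputs $\mI$ that we construct have a \emph{crisp} role, with values $0$ and $1$ only, and we treat $r^\mI$ as a directed graph. The interpretations $\mJ$ compared with them are unrestricted.

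An individual $x$ of $\mI$ is \emph{linear} if every individual reachable from $x$, including $x$, has exactly one successor. We then write $x+e$ for the individual reached after $e$ steps. The \emph{$t$-word} of $x$ is the sequence of the pairs $\tuple{A^{\mI_t}(x+e),B^{\mI_t}(x+e)}$, $e\ge0$. For linear $x$ and $x'$, we have $x\preceq_t x'$ iff each $0$ or $1$ in the $t$-word of $x$ occurs at the same place in the $t$-word of $x'$. In particular, $x\simeq_t x'$ iff the two $t$-words are equal.

A \emph{firm path} in $\mJ$ is an infinite sequence $y_0,y_1,\dots$ with $r^\mJ(y_e,y_{e+1})=1$ for all $e$. Such a path is present in every slice, and so it ties the levels together.

\begin{lemma}\label{lem:path}
Let $r^\mI$ be crisp, $x,x'\in\Delta^\mI$ and $y\in\Delta^\mJ$.
\begin{enumerate}
\item If $x\preceq_t y\preceq_t x'$ and $r^\mJ(y,z)=1$, then $x_1\preceq_t z\preceq_t x_1'$ for some successors $x_1$ of $x$ and $x'_1$ of $x'$.
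\item If $x$ is linear and $x\preceq_1y$, then there is a firm path $y=y_0,y_1,\dots$ with $x+e\preceq_1 y_e$ for all $e$.
\item If $x$ and $x'$ are linear and $x\preceq_t y\preceq_t x'$, then every firm path $y=y_0,y_1,\dots$ satisfies $x+e\preceq_t y_e\preceq_t x'+e$ for all $e$. If, in addition, $x$ and $x'$ have the same $t$-word, then $y_e\simeq_t x+e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first assertion, apply (R3) to $x\preceq_t y$ and (R2) to $y\preceq_t x'$. The second follows by iterating (R2). The third follows by iterating the first, noting that equal $t$-words give $x'+e\simeq_t x+e$.
\end{proof}

\subsection{Arbitrarily Many Truth Values}

A \emph{constraint system} over $\{1,\dots,q\}$ has variables $1,\dots,\nu$ and constraints $1,\dots,k$. Constraint $j$ consists of a set $X_j$ of two variables and a non-empty set $F_j$ of maps $X_j\to\{1,\dots,q\}$. An assignment satisfies it if its restriction to $X_j$ lies in $F_j$. We use the hardness of Label Cover in the following form.

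\begin{theorem}[\cite{ALMSS98,Raz98}]\label{thm:lc}
For every $\delta>0$ there is $q$ such that it is NP-hard to distinguish satisfiable constraint systems over $\{1,\dots,q\}$ from those in which no assignment satisfies more than a fraction $\delta$ of the constraints.
\end{theorem}

We will give each constraint its own level and represent a value $\alpha$ of a variable by a pattern of period $m_\alpha$. A cycle that shows different values at different levels must then have a length divisible by all their periods. The next lemma makes two values cheap and many values expensive.

\begin{lemma}\label{lem:moduli}
Fix positive integers $b\ge2$, $q$ and $c$ with $(1-1/b)^c\le1/b$. Given $N\ge2$, one can compute in time $N^{O(1)}$ an integer $Q\le N^{O(1)}$ and divisors $m_1,\dots,m_q$ of $Q$ such that:
\begin{enumerate}
\item $N\le Q^{1/b}$, and $m_\alpha\le Q^{2/b}$ for all $\alpha$;
\item $m_\alpha$ divides $m_{\alpha'}$ only if $\alpha=\alpha'$;
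\item any $c$ distinct numbers among $m_1,\dots,m_q$ have a least common multiple of at least $Q^{1-2/b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign distinct primes to the tuples $u\in\{1,\dots,b\}^q$. These primes are constants, so we may increase $N$ to exceed them all. Let $n_u$ be the least power of the prime of $u$ that is at least $N$. Then $N\le n_u\le N^2$. Put
\[ Q=\prod_u n_u,\qquad m_\alpha=\prod_{u:\,u_\alpha=1}n_u. \]
We have $N^{b^q}\le Q\le N^{2b^q}$. A product of the $n_u$ over a fraction $\rho$ of the tuples is therefore at most $Q^{2\rho}$. This gives the first assertion. The second holds because, for $\alpha\ne\alpha'$, some tuple has $u_\alpha=1\ne u_{\alpha'}$. For the third, the tuples with no $1$ in $c$ given coordinates form a fraction $(1-1/b)^c\le1/b$.
\end{proof}

Fix a constraint system and such numbers $m_\alpha$. A \emph{selection} is a tuple $\sigma=\tuple{\sigma_1,\dots,\sigma_k}$ with $\sigma_j\in F_j$. Its components need not agree on shared variables. For a variable $v$, put
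\[
\Lambda_\sigma(v)=\{\sigma_j(v) : v\in X_j\},\qquad
\ell_\sigma(v)=\lcm\{m_\alpha : \alpha\in\Lambda_\sigma(v)\},
\]
where $\lcm\,\emptyset=1$. Let $m(\sigma,j,v)$ be $m_{\sigma_j(v)}$ if $v\in X_j$, and $1$ otherwise. A set $\Sigma$ of selections is \emph{complete} if $\{\sigma_j:\sigma\in\Sigma\}=F_j$ for every $j$. Finally, put $\beta=\nu+k$ and $p_j=\half+\frac{j}{2(k+1)}$ for $0\le j\le k$, so that $\half=p_0<\dots<p_k<1$.

\begin{definition}\label{def:K}
Let $\Sigma$ be complete, and let $\ell(\sigma,v)$ be a positive multiple of $\ell_\sigma(v)$ for each $\sigma\in\Sigma$ and each variable $v$. The interpretation $\mK(\Sigma,\ell)$ is defined as follows.
\begin{itemize}
\item Its individuals are a root $o$, named by $a$, the selections $\sigma\in\Sigma$, and the tuples $\tuple{\sigma,v,i,s}$ with $\sigma\in\Sigma$, $1\le v\le\nu$, $0\le i<\ell(\sigma,v)$ and $1\le s\le\beta$.
\item The role $r$ is crisp. Its edges lead from $o$ to each $\sigma$, from $\sigma$ to each $\tuple{\sigma,v,i,1}$, from $\tuple{\sigma,v,i,s}$ to $\tuple{\sigma,v,i,s+1}$ for $s<\beta$, and from $\tuple{\sigma,v,i,\beta}$ to $\tuple{\sigma,v,(i+1)\bmod\ell(\sigma,v),1}$.
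\item The concept $B$ is $1$ at $o$ and $0$ elsewhere.
\item The concept $A$ is $0$ at $o$ and at the selections. Its value at $\tuple{\sigma,v,i,s}$ is
\[
\begin{cases}
1&\text{if }s=v,\\
0&\text{if }s\le\nu\text{ and }s\ne v,\\
p_j&\text{if }s=\nu+j,\ j\ge1,\text{ and }m(\sigma,j,v)\text{ divides }i,\\
p_{j-1}&\text{if }s=\nu+j,\ j\ge1,\text{ and }m(\sigma,j,v)\text{ does not divide }i.
\end{cases}
\]
\end{itemize}
\end{definition}

Thus each selection owns one cycle per variable, made of blocks of length $\beta$. A block first spells the name of the variable and then has one position for each constraint. All individuals on the cycles are linear.

\begin{lemma}\label{lem:complete}
Any two interpretations $\mI=\mK(\Sigma,\ell)$ and $\mJ=\mK(\Sigma',\ell')$ as in Definition~\ref{def:K} validate the same TBox axioms and the same assertions of $\mL_\Full$.
\end{lemma}

\begin{proof}
Fix a level $t$. Choose $j$ with $p_{j-1}<t\le p_j$, or $j=k$ if $t>p_k$. Then $g_t(p_{j'-1})=g_t(p_{j'})$ for every constraint $j'\ne j$. Let $Z\subseteq\Delta^\mI\times\Delta^\mJ$ relate
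\begin{itemize}
\item $o$ to $o$;
\item $\sigma$ to $\sigma'$ whenever $\sigma_j=\sigma'_j$;
\item $\tuple{\sigma,v,i,s}$ to $\tuple{\sigma',v,i',s}$ whenever $\sigma_j=\sigma'_j$ and $i\equiv i'\pmod{m(\sigma,j,v)}$.
\end{itemize}
In the last case $m(\sigma,j,v)=m(\sigma',j,v)$, and this number divides both $\ell(\sigma,v)$ and $\ell'(\sigma',v)$.

We check that $Z$ is a crisp $\Full$-bisimulation between $g_t\mI$ and $g_t\mJ$. Related individuals agree on $B$ and $\{a\}$. They agree on $A$ by the congruence if $s=\nu+j$, by the choice of $j$ at the other positions $s>\nu$, and trivially elsewhere. Edges leaving $o$ are matched because $\Sigma$ and $\Sigma'$ are complete. Edges leaving related selections are matched because every residue modulo $m(\sigma,j,v)$ occurs on both sides. For the same two reasons, every individual has a partner. A step forwards or backwards along a cycle preserves the congruence. Each remaining backward step leads to the owning selection or to $o$, and these are related.

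By Lemmas~\ref{lem:rescale} and~\ref{lem:bisim}, $g_t(C^\mI(x))=g_t(C^\mJ(y))$ for all concepts $C$ and all $\tuple{x,y}\in Z$. Hence $g_t$ takes equal values at $C^\mI(o)$ and $C^\mJ(o)$. As every individual has a partner and $g_t$ is monotone, it also takes equal values at $\min_xC^\mI(x)$ and $\min_yC^\mJ(y)$. The level $t$ was arbitrary and the maps $g_t$ separate values, so concept assertions and TBox axioms agree. Role assertions agree because $R(a,a)$ has the value of $\exists R.\{a\}$ at $o$. Equality assertions agree because there is only one individual name.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\mI=\mK(\Sigma,\ell)$. Suppose that $\mJ$ validates the same concept assertions of $\mL_\emptyset$ as $\mI$, or the same TBox axioms of $\mL_\emptyset$. Then there is a selection $\tau$ such that $|\mJ|\ge\ell_\tau(v)$ for every variable $v$.
\end{lemma}

\begin{proof}
Suppose first that the TBox axioms agree. Then $B^\mJ(w)=1$ for some $w$, and every concept $C$ of $\mL_\emptyset$ satisfies
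\[ C^\mJ(w)\le\max_y(B\sqcap C)^\mJ(y)=\max_x(B\sqcap C)^\mI(x)=C^\mI(o). \]
The same inequality for $\lnot C$ gives $C^\mJ(w)=C^\mI(o)$. Redefining $a^\mJ$ to be $w$ does not affect any concept of $\mL_\emptyset$. So in both cases we may assume $\mI\equiv_\emptyset\mJ$. By Proposition~\ref{prop:equiv}, $o\simeq_t a^\mJ$ for all levels $t$.

By (R2) at level $1$, there is $u$ with $r^\mJ(a^\mJ,u)=1$. By Lemma~\ref{lem:path}(1), for each level $t$ there are $\sigma^t,\hat\sigma^t\in\Sigma$ with
\[ \sigma^t\preceq_t u\preceq_t\hat\sigma^t. \]
Let $\tau_j$ be the $j$th component of $\sigma^{p_j}$. This defines a selection $\tau$.

Fix a variable $v$. By (R2) applied to $\sigma^1\preceq_1u$, there is $y_0$ with $r^\mJ(u,y_0)=1$ and $\tuple{\sigma^1,v,0,1}\preceq_1y_0$. By Lemma~\ref{lem:path}(2) and (R1), there is a firm path $y_0,y_1,\dots$ with $A^\mJ(y_{v-1})=1$. We claim that, for every $j$ with $v\in X_j$ and all $z,z'\ge0$,
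\begin{equation}\label{eq:claim}
y_{z\beta}=y_{z'\beta}\quad\text{implies}\quad z\equiv z'\pmod{m_{\tau_j(v)}}.
\end{equation}

Put $t=p_j$. By Lemma~\ref{lem:path}(1) and~(3), there are $x=\tuple{\sigma^t,v_1,i,1}$ and $x'=\tuple{\hat\sigma^t,v_2,i',1}$ with
\[ x+e\preceq_t y_e\preceq_t x'+e\qquad\text{for all }e\ge0. \]
Take $e=v-1$. The values of $A$ at $x+e$ and $x'+e$ lie in $\{0,1\}$, and its value at $y_e$ is $1$. By (R1) all three are $1$, so $v_1=v_2=v$.

Let $m=m(\sigma^t,j,v)=m_{\tau_j(v)}$ and $m'=m(\hat\sigma^t,j,v)$. Take $e=z\beta+\nu+j-1$ with $z\ge0$. In the slice $\mI_t$, the concept $A$ is $1$ at $x+e$ iff $m$ divides $i+z$, and it is $1$ at $x'+e$ iff $m'$ divides $i'+z$. By (R1), the first condition implies the second for every $z\ge0$. Applying this to two solutions $z$ and $z+m$ of the first condition shows that $m'$ divides $m$. By Lemma~\ref{lem:moduli}(2), $m'=m$, and then $i\equiv i'\pmod m$.

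The positions of the constraints other than $j$ have the same value in every block of $\mI_t$. Hence $x$ and $x'$ have the same $t$-word, and Lemma~\ref{lem:path}(3) gives $y_e\simeq_t x+e$ for all $e$. If $y_{z\beta}=y_{z'\beta}$, then $x+z\beta$ and $x+z'\beta$ have the same $t$-word. Comparing the positions of constraint $j$ gives $z\equiv z'\pmod m$. This proves~\eqref{eq:claim}.

The firm path does not depend on $j$. So~\eqref{eq:claim} shows that the individuals $y_{z\beta}$ with $0\le z<\ell_\tau(v)$ are pairwise distinct.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<\half$. Consider interpretations $\mI$ with rational values over two concept names, one individual name and one role name, the role being crisp. With $n=|\mI|$, it is NP-hard to distinguish the following two cases.
\begin{enumerate}
\item Some interpretation with at most $n^\varepsilon$ individuals validates the same TBox axioms and the same assertions of $\mL_\Full$ as $\mI$.
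\item Every interpretation that validates the same concept assertions of $\mL_\emptyset$ as $\mI$, or the same TBox axioms of $\mL_\emptyset$, has at least $n^{1-\varepsilon}$ individuals.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose integers $b\ge5/\varepsilon$ and $c$ with $(1-1/b)^c\le1/b$. Let $q$ be given by Theorem~\ref{thm:lc} for $\delta=1/c^2$. Given a constraint system, apply Lemma~\ref{lem:moduli} with $N=1+kq^2(1+\nu\beta)$.

For a selection $\sigma$, let $\Sigma(\sigma)$ consist of the selections that differ from $\sigma$ in at most one component. This set is complete and has at most $kq^2$ members. Therefore
\begin{equation}\label{eq:size}
|\mK(\Sigma(\sigma),\ell)|\le N\cdot\max\ell\le Q^{1/b}\cdot\max\ell.
\end{equation}
The reduction takes an arbitrary selection $\sigma$ and outputs $\mI=\mK(\Sigma(\sigma),\ell)$, where $\ell$ is constantly $Q$. This takes polynomial time, and $Q\le n\le Q^{1+1/b}$.

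Suppose the system has a satisfying assignment, and let $\sigma^*$ consist of its restrictions to the sets $X_j$. For every $\sigma'\in\Sigma(\sigma^*)$ and every $v$, the set $\Lambda_{\sigma'}(v)$ has at most two elements, so $\ell_{\sigma'}(v)\le Q^{4/b}$. Let $\mJ=\mK(\Sigma(\sigma^*),\ell')$ with $\ell'(\sigma',v)=\ell_{\sigma'}(v)$. By~\eqref{eq:size}, $|\mJ|\le Q^{5/b}\le n^\varepsilon$. By Lemma~\ref{lem:complete}, the first case holds.

Suppose no assignment satisfies more than a fraction $1/c^2$ of the constraints. Let $\mJ$ be as in the second case, and let $\tau$ be given by Lemma~\ref{lem:sound}. Assume that every $\Lambda_\tau(v)$ has fewer than $c$ elements. Give each variable that occurs in a constraint an independent uniformly random value from $\Lambda_\tau(v)$. The result agrees with $\tau_j$ on $X_j$ with probability greater than $1/c^2$, for each $j$. So some assignment satisfies more than a fraction $1/c^2$ of the constraints, a contradiction. Hence $|\Lambda_\tau(v)|\ge c$ for some $v$, and
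\[ |\mJ|\ge\ell_\tau(v)\ge Q^{1-2/b}\ge n^{(1-2/b)/(1+1/b)}\ge n^{1-3/b}\ge n^{1-\varepsilon}.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:inapprox}
Let $\Phi\subseteq\Full$, and let equivalence mean validating the same TBox axioms, the same concept assertions, the same assertions, or the same axioms and assertions of $\mL_\Phi$. Let $\opt$ be the least size of an interpretation equivalent to an input of size $n$, and let $0<\eta<1$ and $d\ge1$ be constants. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns an equivalent interpretation of size at most $n^{1-\eta}\cdot\opt$, and none always returns one of size at most $\opt^d$.
\end{corollary}

\begin{proof}
For each of these notions, the two cases of Theorem~\ref{thm:main} give $\opt\le n^\varepsilon$ and $\opt\ge n^{1-\varepsilon}$. Take $\varepsilon<\eta/2$ or $\varepsilon<1/(d+1)$, respectively. The output then has fewer than $n^{1-\varepsilon}$ individuals exactly in the first case.
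\end{proof}

\begin{remark}
Under the Zadeh semantics, $C\sqsubseteq D$ is often read as $C^\mI(x)\le D^\mI(x)$ for all $x$. Theorem~\ref{thm:main} also holds for such axioms. In Lemma~\ref{lem:complete}, a violation $C^\mI(x)>D^\mI(x)$ survives some $g_t$ and passes to a partner of $x$, and symmetrically for $\mJ$. In Lemma~\ref{lem:sound}, the axioms $C\sqsubseteq p$ determine the maximum of $C$, which is all that was used.
\end{remark}

\subsection{Four Truth Values}

An instance of Set Cover consists of sets $S_1,\dots,S_k$ with union $\{1,\dots,\nu\}$. Let $\kappa$ be the least number of these sets that have the same union. For every constant $\gamma\ge1$, given an instance and an integer $K$, it is NP-hard to distinguish $\kappa\le K$ from $\kappa>\gamma K$ (see~\cite{DS14}).

\begin{theorem}\label{thm:four}
Let $\triangle,I\notin\Phi$, let $\theta\in(\half,1)$ be rational and let $\gamma\ge1$. Given an integer $K$ and an interpretation $\mI$ with a crisp role and values in $\{0,1-\theta,\theta,1\}$, it is NP-hard to distinguish $\opt_\Phi(\mI)\le K$ from $\opt_\Phi(\mI)>\gamma K$.
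\end{theorem}

\begin{proof}
Take an instance of Set Cover and the least prime $P\ge1+2\nu^2k+2k^2$. It suffices to construct $\mI$ in polynomial time with
\begin{equation}\label{eq:cover}
kP\kappa\le\opt_\Phi(\mI)\le3kP\kappa.
\end{equation}

A \emph{word} is an ultimately periodic infinite sequence of pairs of truth values. For a finite set $W$ of words, the individuals of the interpretation $\mW(W)$ are a root $o$, named by $a$, and all suffixes of the words in $W$, including these words. The root has an edge to each word of $W$, and each suffix has an edge to the suffix obtained by deleting its first pair. The first pair of a suffix gives its values of $A$ and $B$. Both values are $0$ at $o$.

For $v\in S_j$, define a word $w_{v,j}$. Its first $\nu$ pairs are $\tuple{0,0}$, except that the $v$th is $\tuple{1,0}$. They are followed by the \emph{periodic part}, whose $i$th pair has
\[
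A=\begin{cases}1&\text{if $P$ divides $i$,}\\ \theta&\text{otherwise,}\end{cases}
\qquad
B=\begin{cases}\theta&\text{if $k+j$ divides $i$,}\\ 1-\theta&\text{otherwise.}\end{cases}
\]
The periodic part depends only on $j$. Its least period is $P(k+j)$, as $P$ is a prime greater than $2k$. The \emph{blurred} word $w'_{v,j}$ results from $w_{v,j}$ by replacing $1$ with $\theta$ and $0$ with $1-\theta$. Its periodic part has period $k+j$. Observe the following.
\begin{itemize}
\item For $t\le\theta$, the words $w_{v,j}$ and $w'_{v,j}$ have the same $t$-word, and it contains no $\half$.
\item For $t>\theta$, the $t$-word of $w_{v,j}$ depends only on $v$, and that of $w'_{v,j}$ contains only $\half$.
\end{itemize}
Let $W$ consist of all the words $w_{v,j}$ and $w'_{v,j}$, and put $\mI=\mW(W)$.

Consider the upper bound in~\eqref{eq:cover}. Fix a cover by $\kappa$ sets. Let $W'$ consist of all blurred words and, for each $v$, one word $w_{v,j}$ with $S_j$ in the cover. By the two observations, $W$ and $W'$ give the same set of $t$-words at every level $t$. Relating the two roots, and any two suffixes with the same $t$-word, thus gives a crisp $\Phi$-bisimulation between the slices of $\mI$ and $\mW(W')$ at level $t$. Here we use $I\notin\Phi$. By Lemma~\ref{lem:bisim} and Proposition~\ref{prop:equiv}, $\mW(W')\equiv_\Phi\mI$. Besides the root, $\mW(W')$ has at most $2\nu^2k$ suffixes starting before a periodic part, at most $2k^2$ further suffixes of blurred words, and at most $2kP\kappa$ others. The total is at most $3kP\kappa$.

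Consider the lower bound. Let $\mJ\equiv_\Phi\mI$, so that $o\simeq_ta^\mJ$ for all $t$. Fix $v$ and some $j_0$ with $v\in S_{j_0}$. By (R2) and Lemma~\ref{lem:path}(2), there is a firm path $a^\mJ,y_0,y_1,\dots$ with $w_{v,j_0}+e\preceq_1y_e$ for all $e$. In particular, $A^\mJ(y_{v-1})=1$.

By (R2), $y_0\preceq_1x$ for some $x\in W$. Then $w_{v,j_0}\preceq_1x$, so the $v$th pair of $x$ has $A=1$. Hence $x$ is of the form $w_{v,j'}$ and has the same $1$-word as $w_{v,j_0}$. By Lemma~\ref{lem:path}(3), $y_e\simeq_1w_{v,j_0}+e$ for all $e$.

By Lemma~\ref{lem:path}(1), $x'\preceq_\theta y_0\preceq_\theta x''$ for some $x',x''\in W$. Their $\theta$-words contain no $\half$ and are therefore equal, so $y_e\simeq_\theta x'+e$ for all $e$. Since $A^\mJ(y_{v-1})=1$, the word $x'$ is $w_{v,j}$ or $w'_{v,j}$ for some $j=j(v)$ with $v\in S_j$. Altogether,
\[ y_e\simeq_t w_{v,j(v)}+e\qquad\text{for all }e\ge0\text{ and }t\in\{\theta,1\}. \]

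A word with values in $\{0,1-\theta,\theta,1\}$ is determined by its $\theta$-word and its $1$-word. So distinct suffixes of the words $w_{v,j(v)}$, $1\le v\le\nu$, give distinct individuals of $\mJ$. The sets $S_{j(v)}$ form a cover, so at least $\kappa$ indices $j$ occur. Each contributes $P(k+j)>kP$ suffixes of least period $P(k+j)$, and these are different for different $j$. Hence $|\mJ|\ge kP\kappa$.
\end{proof}

%=====================================================================
\section{A Polynomial-Time Algorithm for Minimizing Slice by Slice}\label{sec:alg}

In this section the signature is arbitrary, $\triangle\notin\Phi$, and refinements are taken with respect to $\Phi$. We show that each slice is easy to minimize on its own.

\begin{definition}
Let $\mM$ be three-valued. An \emph{essential successor} of $x$ is an individual that, for some basic role $R$, is $\preceq$-maximal in $\{y:R^\mM(x,y)=1\}$ or $\preceq$-minimal in $\{y:R^\mM(x,y)>0\}$. Maximality and minimality are understood up to $\simeq$. The \emph{essential individuals} form the least set that contains all $a^\mM$ and is closed under essential successors.

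For an essential $x$, let $[x]$ be the set of essential $x'$ with $x'\simeq x$. The interpretation $\core(\mM)$ has these classes as its individuals. It interprets $a$ as $[a^\mM]$, gives $A$ the value $A^\mM(x)$ at $[x]$, and gives $r$ the value $\max\{r^\mM(x',y'):x'\in[x],\,y'\in[y]\}$ at $\tuple{[x],[y]}$.
\end{definition}

\begin{lemma}\label{lem:core}
For three-valued $\mM$, the interpretation $\core(\mM)$ can be computed in polynomial time. It satisfies $\core(\mM)\equiv_\Phi\mM$ and $|\core(\mM)|=\opt_\Phi(\mM)$.
\end{lemma}

\begin{proof}
The time bound holds because $\preceq$ is computable in polynomial time. Put $\mN=\core(\mM)$. We show by induction that $C^\mN([x])=C^\mM(x)$ for all three-valued $C$ and essential $x$. This gives the equivalence, by Lemma~\ref{lem:refine} and Proposition~\ref{prop:equiv}.

For nominals, note that $[a^\mM]=\{a^\mM\}$ when $O\in\Phi$. The only other case needing an argument is $\exists R.D$ with $R$ basic. By the induction hypothesis,
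\[ (\exists R.D)^\mN([x])=\max\bigl\{\min\{R^\mM(x',y),D^\mM(y)\} : x'\in[x],\ y\text{ essential}\bigr\}. \]
This is at most $(\exists R.D)^\mM(x)$, since all $x'\in[x]$ agree on $\exists R.D$. For the reverse inequality, let $y$ attain the maximum that defines $(\exists R.D)^\mM(x)$.
\begin{itemize}
\item If that value is $1$, choose a maximal $y'$ in $\{z:R^\mM(x,z)=1\}$ with $y\preceq y'$. Then $y'$ is essential and $D^\mM(y')=1$.
\item If it is $\half$, choose a minimal $y'$ in $\{z:R^\mM(x,z)>0\}$ with $y'\preceq y$. Then $y'$ is essential. Also $D^\mM(y')>0$, since otherwise $\lnot D$ would have value $1$ at $y'$ and hence at $y$.
\end{itemize}
This completes the induction.

Now let $\mJ\equiv_\Phi\mM$. Replacing $\mJ$ with $\mJ_1$, we may assume that $\mJ$ is three-valued. It suffices to find, for each essential $x$, some $x'\in\Delta^\mJ$ with $x\simeq x'$. For $x=a^\mM$ take $a^\mJ$. Let $x\simeq x'$ and let $y$ be an essential successor of $x$ via $R$. If $y$ is maximal, two applications of (R2) give $y'\in\Delta^\mJ$ and $z$ with $R^\mM(x,z)=1$ and $y\preceq y'\preceq z$. If $y$ is minimal, two applications of (R3) give $y'\in\Delta^\mJ$ and $z$ with $R^\mM(x,z)>0$ and $z\preceq y'\preceq y$. In both cases $z\simeq y$, and so $y\simeq y'$.
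\end{proof}

\begin{algorithm}[ht]
\caption{$\mathsf{MinimizeSlices}$\label{alg:slices}}
\KwIn{a finite fuzzy interpretation $\mI$ and $\Phi\subseteq\Full\setminus\{\triangle\}$.}
\KwOut{a list $\tuple{t_1,\mM_1},\dots,\tuple{t_k,\mM_k}$ of levels and three-valued interpretations.}
let $1=\lambda_1>\dots>\lambda_l$ be the breakpoints of $\mI$\;
start the list with $\tuple{1,\core(\mI_1)}$\;
\For{$i:=2$ \KwTo $l$}{
\lIf{$\mI_{\lambda_i}\not\equiv_\Phi\mI_{\lambda_{i-1}}$}{append $\tuple{\lambda_i,\core(\mI_{\lambda_i})}$ to the list}
}
\Return the list\;
\end{algorithm}

Algorithm~\ref{alg:slices} minimizes the slices and drops repetitions. For its output we put $t_{k+1}=\half$.

\begin{theorem}\label{thm:slices}
Let $\triangle\notin\Phi$ and $\opt=\opt_\Phi(\mI)$. Algorithm~\ref{alg:slices} runs in polynomial time, and its output has the following properties.
\begin{enumerate}
\item If $t_{i+1}<t\le t_i$, then $\mM_i\equiv_\Phi\mI_t$, and $h_t(C^\mI(a^\mI))=(h_tC)^{\mM_i}(a^{\mM_i})$ for all concepts $C$ of $\mL_\Phi$ and all $a\in\IN$. Hence the output determines the concept assertions validated by $\mI$.
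\item $|\mM_i|\le\opt$ for all $i$.
\item $k\le1+|\CN|\cdot\opt+|\RN|\cdot\opt^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The time bound follows from Proposition~\ref{prop:equiv} and Lemma~\ref{lem:core}. The first assertion follows from~\eqref{eq:break} and Lemmas~\ref{lem:core} and~\ref{lem:rescale}, as the maps $h_t$ separate values.

Let $\mJ\equiv_\Phi\mI$ with $|\mJ|=\opt$. Then $\mJ_t\equiv_\Phi\mI_t$ for all $t$, so Lemma~\ref{lem:core} gives the second assertion. For $i>1$ we have $\mI_t\not\equiv_\Phi\mI_{t_i}$, and hence $\mJ_t\ne\mJ_{t_i}$, for all $t>t_i$ sufficiently close to $t_i$. By~\eqref{eq:break}, $t_i$ is a breakpoint of $\mJ$. The bound in the third assertion is a bound on the number of these breakpoints.
\end{proof}

For instance, an assertion $C(a)\ge t$ with $t>\half$ is checked by evaluating one concept in one interpretation with at most $\opt$ individuals. The whole list can even be much smaller than a minimal interpretation.

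\begin{example}
Let $\Phi=\emptyset$, let $\pi_1,\dots,\pi_d$ be the first $d$ primes and $Q$ their product, and fix $\half=p_0<\dots<p_d<1$. Let $\mI$ be a crisp cycle of $Q$ blocks of length $d$, starting at $a^\mI$. At position $j$ of block $i$, let $A$ be $p_j$ if $\pi_j$ divides $i$, and $p_{j-1}$ otherwise. Every slice is bisimilar to a cycle of length at most $d\pi_d$, so the output has at most $(d+1)d\pi_d$ individuals in total. On the other hand, by Lemma~\ref{lem:path}, every equivalent interpretation has a firm path with $y_e\simeq_ta^\mI+e$ for all $t$ and $e$. Hence $\opt_\Phi(\mI)\ge Q\ge2^d$.
\end{example}

A short list can be turned back into a single interpretation at moderate cost.

\begin{theorem}\label{thm:merge}
Let $\triangle,U,O\notin\Phi$, and let the output of Algorithm~\ref{alg:slices} have length $k$. One can construct $\mJ\equiv_\Phi\mI$ with $|\mJ|\le k\cdot\opt_\Phi(\mI)^k$, in time polynomial for each fixed $k$.
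\end{theorem}

\begin{proof}
The individuals of $\mJ$ are the sequences $\bar x=\tuple{x_1,\dots,x_d}$ with $1\le d\le k$, $x_i\in\Delta^{\mM_i}$ and $x_1\preceq\dots\preceq x_d$. The size bound follows from Theorem~\ref{thm:slices}. For $i<k$, the identity is a refinement from $\mI_{t_i}$ to $\mI_{t_{i+1}}$. So $\tuple{a^{\mM_1},\dots,a^{\mM_k}}$ is such a sequence, and we take it as $a^\mJ$.

If $A^{\mM_i}(x_i)=\half$ for all $i\le d$, let $A^\mJ(\bar x)=\half$. Otherwise take the least $i$ with another value, and let $A^\mJ(\bar x)$ be $t_i$ if this value is $1$, and $1-t_i$ if it is $0$. By (R1), $h_{t_i}(A^\mJ(\bar x))=A^{\mM_i}(x_i)$ for all $i\le d$.

For a basic role $R$ and $i\le k$, let $R_i(\bar x,\bar y)$ be $R^{\mM_i}(x_i,y_i)$ if both $x_i$ and $y_i$ are defined, $0$ if exactly one is, and $1$ if neither is. Let $R^\mJ(\bar x,\bar y)$ be the largest $p\in\{t_j,1-t_j:1\le j\le k+1\}$ such that
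\begin{equation}\label{eq:edge}
h_{t_i}(p)\le R_i(\bar x,\bar y)\qquad\text{for all }i\le k.
\end{equation}
The value $p=0$ always qualifies, and the definitions for $r$ and $r^-$ are consistent.

Fix $i\le k$, and relate each $\bar x$ of length at least $i$ to $x_i$. We show that this is a crisp $\Phi$-bisimulation between $\mJ_{t_i}$ and $\mM_i$. Atoms agree, and~\eqref{eq:edge} matches every edge of $\mJ_{t_i}$ that leaves $\bar x$. Conversely, let $R^{\mM_i}(x_i,y_i)>0$. Repeated use of (R3) gives $y_1\preceq\dots\preceq y_i$ with $R^{\mM_j}(x_j,y_j)>0$ for all $j\le i$.
\begin{itemize}
\item Suppose $R^{\mM_i}(x_i,y_i)=\half$. Take $\bar y=\tuple{y_1,\dots,y_i}$ and $p=1-t_{i+1}$. Then $h_{t_j}(p)$ is $\half$ for $j\le i$ and $0$ for $j>i$.
\item Suppose $R^{\mM_i}(x_i,y_i)=1$. By (R2), extend the sequence to some $\bar y$ of the same length as $\bar x$, with $R^{\mM_j}(x_j,y_j)=1$ at the new indices $j$. Take $p=t_i$. Then $h_{t_j}(p)$ is $\half$ for $j<i$ and $1$ for $j\ge i$.
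\end{itemize}
In both cases $p$ satisfies~\eqref{eq:edge}, so $h_{t_i}(R^\mJ(\bar x,\bar y))\ge R^{\mM_i}(x_i,y_i)$, as required.

All breakpoints of $\mJ$ are among $t_1,\dots,t_k$. For $t_{i+1}<t\le t_i$ we therefore get $\mJ_t=\mJ_{t_i}\equiv_\Phi\mM_i\equiv_\Phi\mI_t$. By Proposition~\ref{prop:equiv}, $\mJ\equiv_\Phi\mI$.
\end{proof}

The length $k$ is at most the number of breakpoints of $\mI$. So, unless $\mathrm{P}=\mathrm{NP}$, no fixed number of truth values suffices for Theorem~\ref{thm:main} to hold for all $\varepsilon$. We can now classify the finite scales.

\begin{corollary}\label{cor:dichotomy}
Let $\triangle,I\notin\Phi$. Let $L\subseteq[0,1]$ be a finite set of rationals that contains $0$ and $1$ and is closed under negation. Consider inputs $\mI$ with values in $L$.
\begin{enumerate}
\item If $|L|\le3$, a smallest $\mJ\equiv_\Phi\mI$ can be computed in polynomial time.
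\item If $|L|\ge4$, deciding whether $\opt_\Phi(\mI)\le K$ for a given $K$ is NP-complete, and approximating $\opt_\Phi(\mI)$ within any constant factor is NP-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
If $|L|\le3$, then $L\subseteq\{0,\half,1\}$ and Lemma~\ref{lem:core} applies. Otherwise $L$ contains $\theta$ and $1-\theta$ for some $\theta\in(\half,1)$, and Theorem~\ref{thm:four} gives both hardness claims.

For membership in NP, let $\mJ\equiv_\Phi\mI$ and let $\lambda_1,\dots,\lambda_{l+1}$ be as in~\eqref{eq:break} for $\mI$. Round each value $p\ge\half$ in $\mJ$ down to the nearest $\lambda_i$, and treat values below $\half$ symmetrically. The result $\mJ'$ satisfies $\mJ'_t=\mJ_{\lambda_i}\equiv_\Phi\mI_{\lambda_i}=\mI_t$ for $\lambda_{i+1}<t\le\lambda_i$, so $\mJ'\equiv_\Phi\mI$. It thus suffices to guess an interpretation with at most $\min\{K,|\mI|\}$ individuals and values in $L\cup\{\half\}$, and to test it by Proposition~\ref{prop:equiv}.
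\end{proof}

%=====================================================================
\section{Conclusions}\label{sec:conc}

Take the minimum t-norm, the standard negation and the Baaz operator. With the G\"odel implication, finite interpretations can be minimized in nearly linear time~\cite{Nguyen23}. We have shown that replacing only the implication with $\max\{1-p,q\}$ makes the problem NP-hard to approximate within $n^{1-\varepsilon}$, when the number of truth values is unbounded. The same holds without the Baaz operator, for every combination of the other features considered, and for both TBoxes and ABoxes.

For concept assertions in the logics without the Baaz operator, the difficulty lies entirely in fitting the slices onto one domain. Each slice can be minimized in polynomial time, and keeping the slices apart gives a representation of size polynomial in the optimum.

Some questions remain open. For fuzzy $\mathcal{ALC}$ over a fixed scale with at least four values, there is a gap between the hardness of constant factors in Theorem~\ref{thm:four} and the polynomial bound of Theorem~\ref{thm:merge}. Our classification of finite scales does not cover the Baaz operator, and its hardness part does not cover inverse roles. We have also not considered number restrictions or concept modifiers.

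%=====================================================================
\end{document}
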